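# Polylogarithmic Regret for Streaming PCA in Nearly Linear Memory with One Spare Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for streaming principal component analysis (PCA) normally require i.i.d. data and an eigengap. We show that both assumptions can be dropped if the rank of the iterates may exceed the target rank $k$, even by one. Let the learner predict with subspaces of dimension $K>k$, and put $\gamma=1-k/K$. On $T$ points in the unit ball of $\mathbb R^d$, the minimax regret against the best $k$-dimensional subspace is $\Theta\big(\frac k\gamma\log(1+\min\{\gamma\sqrt{T/k},\,d/K\})\big)$, and a regularized convex relaxation attains it. Our main result is an algorithm that stores $O(dk\log T)$ numbers and has expected regret $O(k\gamma^{-5}\log^5(dT))$ on every fixed sequence. Without a spare dimension the regret is $\Omega(\sqrt{kT})$, whatever the memory. For i.i.d. data and $K=\lceil 1.01k\rceil$, the algorithm reaches suboptimality $\epsilon$ after $\tilde O(k/\epsilon)$ samples for every spectrum, which is optimal up to logarithmic factors.

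## 1 Introduction

PCA summarizes data by the low-dimensional subspace that retains the most variance. In the streaming version, vectors $x_1,\dots,x_T\in\mathbb R^d$ with $\|x_t\|\le1$ arrive one at a time, and a $d\times d$ matrix is too large to store. When the vectors are i.i.d. with second moment $C$, the task is

$$
\text{maximize }\ \mathrm{Tr}(PC)\quad\text{over orthogonal projections }P\text{ of rank }k. \tag{1}
$$

Oja's algorithm attacks (1) directly. Other methods optimize over the convex set

$$
\mathcal P_k=\{P:\ 0\preceq P\preceq I,\ \mathrm{Tr}(P)\le k\}. \tag{2}
$$

Arora & Marinov (2019) asked whether methods of the second kind can be cheap. They showed that a warm start and mini-batches keep the iterates of projected stochastic gradient ascent at rank exactly $k$. Their bound on the cost of an $\epsilon$-suboptimal solution is $\tilde O\big(\frac{dk^2}{\epsilon\Delta^2}\min\{d\Delta,1\}\big)$, where the eigengap $\Delta=\lambda_k(C)-\lambda_{k+1}(C)$ must be known. They close with two observations. Lower bounds on the angle to the principal subspace do not apply to the objective, and their technique does not cover iterates of rank larger than $k$.

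Taken together, these observations suggest a question. If only the objective matters and the iterates may have rank $K>k$, is the eigengap needed at all? A small gap makes the top $k$ directions hard to identify, but it also makes the next direction almost as valuable as the $k$-th. We show that the second effect pays for the first, and that it does so without any distributional assumption.

Before seeing $x_t$, the learner chooses a possibly random projection $\hat P_t$ of rank at most $K$. The sequence is arbitrary and fixed in advance. With $S_t=\sum_{l\le t}x_lx_l^\top$, the regret is

$$
\mathrm{Reg}=\sum_{i=1}^k\lambda_i(S_T)-\sum_{t=1}^Tx_t^\top\hat P_tx_t. \tag{3}
$$

We first determine the minimax value of (3) up to absolute constants, using a regularizer on $\mathcal P_k$ designed for this purpose. That algorithm stores $S_t$. We then obtain polylogarithmic regret with $\tilde O(dk)$ memory and $\tilde O(dk^2)$ time per round, already for $K=k+1$. When $K/k$ is a constant above one, its regret is $\tilde O(k)$ and matches the minimax value up to logarithmic factors.

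## 2 Related Work

Warmuth & Kuzmin (2008) introduced online PCA over $\mathcal P_k$. For $K=k\le d/2$, Nie et al. (2016) showed that the minimax regret is $\Theta(\sqrt{kT})$. Garber (2019) asked what can be done in linear memory. The best answer we know is due to Buzaglo et al. (2026), who obtain regret $\tilde O(\sqrt{kT})$ with $O(dk)$ memory by randomizing the step size of Oja's algorithm. One of our subroutines follows their idea of studying the product of Oja steps at complex step sizes. We need a bound that scales with the comparator's gain rather than with $T$, and derive it from a trace inequality of Sutter et al. (2017).

Horizon-independent regret from extra resources is not new in itself. Bhaskara et al. (2023) obtain it for a learner who is credited with the better of two actions. Their bounds are logarithmic for experts and polynomial in the dimension for linear optimization. Their argument is the closest antecedent of our Lemmas 5.1 and 5.2. The small-loss bound of Warmuth & Kuzmin, applied at rank $K$, also gives $O(d/\gamma)$ in (3). For PCA, both routes have regret polynomial in $d$ and use quadratic memory.

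For i.i.d. data, Hardt & Price (2014) and Balcan et al. (2016) analyze power iterations with more than $k$ columns, under conditions on the spectrum. Allen-Zhu & Li (2017) and Gu et al. (2026) give gap-free analyses of Oja's algorithm. Gap-free guarantees on the objective at rank $k$ take order $1/\epsilon^2$ samples. Boutsidis et al. (2015) and Karnin & Liberty (2015) use extra dimensions in a different problem, where each point is seen before it is embedded. Like them, we add a direction when a residual becomes large.

Price & Xun (2024) analyzed Oja's algorithm on adversarial streams with one dominant direction. Lemma B.2 extends their two main estimates to rank $r$. We also use the Givens form of recursive least squares (Gentleman & Kung, 1981) and the sketch-switching idea of Ben-Eliezer et al. (2020).

## 3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. Eigenvalues are listed in decreasing order, with $\lambda_{d+1}=0$. Scalar functions act on symmetric matrices through their eigenvalues. The notation $\tilde O$ hides polylogarithmic factors, and memory is counted in real numbers. Throughout, $1\le k<K\le d$, $T\ge2$, and

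$$
\gamma=1-k/K,\qquad \kappa=\gamma/2 .
$$

Every $Q\in\mathcal P_K$ is the mean of a random projection of rank at most $K$ (Section 6). To *play* $Q$ means to predict with such a projection.

## 4 Algorithms and Main Results

### 4.1 Inflated regularized leader (IRL)

We start without a memory constraint, which identifies the best possible regret. For $\beta>0$ define

$$
g(u)=\frac6\kappa\int_0^u\Big(\frac1{a+\beta}+\frac1{(1-a)(1-a+\beta)}\Big)\,da .
$$

This is an increasing bijection from $[0,1)$ to $[0,\infty)$. Let $p$ be its inverse, extended by zero to negative arguments, and let $f(s)=\int_0^sp$.

---
**Algorithm 1** IRL

1. Set $z=\gamma\sqrt{T/k}$ and $\beta=\max\{K/d,\ 1/(z+z^2)\}$.
2. In round $t$, let $\theta_t$ minimize $k\theta+\mathrm{Tr}f(S_{t-1}-\theta I)$ over $\theta\ge0$.
3. Set $\bar P_t=p(S_{t-1}-\theta_tI)$.
4. Play $Q_t=\bar P_t+\kappa\big(\bar P_t+\frac KdI\big)(I-\bar P_t)$.

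---

Lines 2 and 3 follow the regularized leader on $\mathcal P_k$, with a spectral regularizer whose derivative is $g$. Line 4 spends the spare trace on the directions about which the leader is undecided.

**Theorem 4.1.** *Let $M=\min\{\gamma\sqrt{T/k},\,d/K\}$. On every sequence, Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{Reg}\le 49\,\frac k\gamma\log(1+M).
$$

*Conversely, if $T\ge k$ and $d\ge2K$, every algorithm has $\mathbb E\,\mathrm{Reg}\ge c\,\frac k\gamma\log(1+M)$ on some sequence, where $c>0$ is an absolute constant.*

The minimax regret therefore grows like $\sqrt{kT}$ until $T\approx k/\gamma^2$, then logarithmically, and finally stops growing. For $k=1$ and $K=2$ it is $\Theta(\log\min\{T,d\})$.

### 4.2 Anchored Oja (AO)

Oja's algorithm pays for its step size in proportion to the variance it captures. Algorithm 2 limits this cost by handing heavy directions over to a least-squares procedure. It takes a rank $r$ and a guess $\tau$ for $\lambda_{r+1}(S_T)$, and uses the constants

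$$
n=100\,dT,\qquad L=\frac{10^4\log n}{\gamma},\qquad s=\lceil\gamma K/4\rceil .
$$

Its state consists of *anchors* $h_1,\dots,h_m$, *buffer* vectors $b_1,\dots,b_m$, a matrix $W$ of *probes*, and a complex Oja frame $U$. The call Restart$(j)$ draws a fresh $d\times j$ standard complex Gaussian matrix $U$ and a fresh real number $\omega$ with density $\frac\pi2(1+\cosh\pi\omega)^{-1}$.

---
**Algorithm 2** AO$(r,\tau)$

1. Set $m=0$, draw $W\in\mathbb R^{d\times(2r+2)}$ standard Gaussian, and call Restart$(r)$. Repeat lines 2–6 in each round $t$.
2. Output $P_t$, the real part of the orthogonal projection onto the complex span of $b_1,\dots,b_m$ and the columns of $U$.
3. Set $y=x_t$. For $i=1,\dots,m$, let $\alpha=h_i^\top b_i$ and $\alpha'=h_i^\top y$, and rotate
$$(b_i,\ y)\leftarrow(\alpha b_i+\alpha'y,\ \ \alpha y-\alpha'b_i)\big/\sqrt{\alpha^2+\alpha'^2}.$$
4. Call the result $y_t$, and clip it to $\bar y_t=y_t/\max\{1,\|y_t\|/L\}$.
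5. Update $U\leftarrow\exp\big(L^{-4}(1+\mathrm i\omega)\bar y_t\bar y_t^\top\big)U$ and $W\leftarrow\big(I+\frac1{L\tau}\bar y_t\bar y_t^\top\big)W$.
6. While the first column $w$ of $W$ has $\|w\|\ge n^4$:
   - Increase $m$ by one and set $h_m=b_m=w/\|w\|$. If $m>r$, halt and output $0$ from then on.
   - Delete $w$ from $W$. Replace $W$ by $WO$, where the columns of $O$ are an orthonormal basis of $\ker(h_m^\top W)$, computed from $h_m^\top W$ alone.
   - If $s$ divides $m$, call Restart$(r-m)$.

---

The final algorithm runs all guesses in parallel and combines them by inflation.

---
**Algorithm 3** Aggregated AO

1. Let $k'=k+\gamma K/4$, $r_2=\lceil k'\rceil$ and $r_1=r_2-1$.
2. For each $\tau\in\{2^iL:0\le i\le\lceil\log_2T\rceil\}$, run AO$(r_1,\tau)$ and AO$(r_2,\tau)$. Let $P_t^\tau$ be the average of their outputs with weights $r_2-k'$ and $k'-r_1$.
3. Let $\bar P_t$ be the average of the $P^\tau_t$ with weights proportional to $\exp\big(\kappa\sum_{l<t}x_l^\top P_l^\tau x_l\big)$.
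4. Play $Q_t=\bar P_t+\kappa\bar P_t(I-\bar P_t)$.

---

The next theorem is our main result. It takes $K\le2k$, since a larger budget can be left unused.

**Theorem 4.2.** *Let $k<K\le2k$. Algorithm 3 predicts with projections of rank at most $K$, stores $O(dk\log T)$ numbers, and uses $O(dk^2\log^2T)$ operations per round. On every fixed sequence with $\|x_t\|\le1$,*

$$
\mathbb E\,\mathrm{Reg}\le2KL^5=O\Big(\frac{k\log^5(dT)}{\gamma^5}\Big).
$$

**Corollary 4.3.** *Let the data be i.i.d., let $P^*$ solve (1), and let $\hat P$ be the prediction of Algorithm 3 in a uniformly random round. Then*

$$
\mathbb E\langle P^*-\hat P,C\rangle=O\Big(\frac{k\log^5(dT)}{\gamma^5\,T}\Big).
$$

*Every estimator of rank at most $K$ has $\mathbb E\langle P^*-\hat P,C\rangle\ge\frac{2k}{3(T+2k)}-\frac{2K}d$ for some distribution on the unit sphere.*

**Computational cost.** For constant $\gamma$, suboptimality $\epsilon$ takes $\tilde O(k/\epsilon)$ samples and $\tilde O(dk^3/\epsilon)$ operations. Since $\Delta\le1/k$, this is never larger, up to logarithms, than the bound of Arora & Marinov or the bound $\tilde O(dk/(\epsilon\Delta^2))$ that they quote for Oja's algorithm. It also holds at $\Delta=0$. The price is that the output has rank $K$.

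## 5 Proof sketch

Both algorithms rely on the fact that inflation pays for the second-order term of a regret analysis. For IRL, the inflated iterate does as well as a leader who has already seen the next point. Write $v=(p+\beta)(1-p)$.

**Lemma 5.1.** *For symmetric $Y$, $0\preceq A\preceq I$ and $u\in[0,1]$,*
$$\langle A,p(Y+uA)\rangle\le\langle A,p(Y)+\kappa v(Y)\rangle .$$

The function $1-p(s)$ is chosen to decay like $1/s$ over a long range. This is because a new point rotates an eigenvector at distance $s$ above the threshold by an angle of order $1/s$.

For Algorithm 3, inflation makes the choice among guesses almost free.

**Lemma 5.2.** *Let $0\preceq P_t^\tau\preceq I$ be the outputs of any $N$ experts. Lines 3 and 4 of Algorithm 3 guarantee, for every $\tau$,*
$$\sum_tx_t^\top Q_tx_t\ge\sum_tx_t^\top P^\tau_tx_t-\frac{\log N}\kappa .$$

Most of the work is in the following bound. Its error depends on the first discarded eigenvalue, however large the leading eigenvalues are.

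**Lemma 5.3.** *Let $r\le K$. The outputs of AO$(r,\tau)$ always lie in $\mathcal P_{r+s-1}$. If $\tau\ge\max\{L,\lambda_{r+1}(S_T)\}$, then*
$$
\mathbb E\sum_tx_t^\top P_tx_t\ge\sum_{i\le r}\lambda_i(S_T)-\frac{\gamma K\tau}8-KL^5 .
$$

Let $V$ be the top $r$-dimensional eigenspace of $S_T$. The rotations in line 3 preserve second moments, so the residuals have spectral energy $O(\tau)$ outside $V$. A probe can therefore grow only by turning towards $V$, and every anchor lies close to $V$.

Conversely, residual energy inside $V$ forces the probes to grow. Since there are at most $r$ anchors, that energy totals $\tilde O(r\tau/\gamma)$. The residuals depend on earlier probes, and line 6 handles this dependence: it leaves the remaining probes exactly Gaussian given everything that has influenced the residuals.

The Oja frame then loses only a small fraction of this limited energy. For the right $\tau$, the extra eigenvalues captured at rank $k'$ cancel the term $\gamma K\tau/8$.

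## 6 Implementation details

To play $Q\in\mathcal P_K$, lay half-open intervals with lengths equal to its eigenvalues end to end in $[0,K)$. Draw $u$ uniformly from $[0,1)$, and keep the eigenvectors whose intervals meet $u+\mathbb Z$. The resulting projection has rank at most $K$ and mean $Q$.

A copy of AO stores $O(K)$ vectors. Lines 3–5 take $O(dK)$ operations, because the exponential is a rank-one modification of the identity. Each pass through line 6 takes $O(dK)$ operations with a Householder reflection, and line 2 takes $O(dK^2)$. Only the span of $U$ matters, so $U$ may be orthonormalized at any time.

The matrix $\bar P_t$ has rank $O(K\log T)$ and is kept in factored form. It shares its eigenvectors with $Q_t$, so one thin singular value decomposition per round suffices. This gives the costs in Theorem 4.2.

## 7 Discussion

**Objective versus angle.** The lower bound of Allen-Zhu & Li (2017) shows that locating the principal subspace requires a gap. Corollary 4.3 does not conflict with it. Our output retains as much variance as that subspace, up to $\epsilon$, but need not contain it.

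**What remains open.** Theorem 4.2 has $\gamma^{-5}$ where the minimax regret has $\gamma^{-1}$. At $K=k+1$ this is $\tilde O(k^6)$ against $\tilde O(k^2)$, and we do not know whether limited memory forces any loss. The guarantee is in expectation, for sequences fixed in advance, and in exact arithmetic. Its constants are large, and we report no experiments. Our algorithms also differ from matrix stochastic gradient, so the results do not describe the rank of that method's iterates.

# Supplementary Material

## A Proofs for IRL

### A.1 The one-step inequality

**Lemma A.1.** *For $s>s'$, we have $0\le p(s)-p(s')\le\frac\kappa3\,(v(s)+v(s'))\,(s-s')$.*

*Proof.* Put $a=p(s')$ and $b=p(s)$, and assume $a<b$. Then $s-s'\ge g(b)-g(a)$.

If $b\le\frac12$, the first term of the integrand gives $g(b)-g(a)\ge\frac6\kappa\frac{b-a}{b+\beta}$, and $b+\beta\le2v(s)$.

If $b>\frac12$, the second term and the inequality $\log x\ge1-1/x$ give

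$$
g(b)-g(a)\ge\frac6{\kappa\beta}\log\frac{(1-a)(1-b+\beta)}{(1-b)(1-a+\beta)}\ge\frac6\kappa\cdot\frac{b-a}{(1-a)(1-b+\beta)} .
$$

The last denominator is at most $(1-b)+\beta(1-a)\le2v(s)+v(s')$. ∎

*Proof of Lemma 5.1.* Let $q_u=p+(1-u)\kappa v$. With $a,b$ as above, $v(s)-v(s')=(b-a)(1-\beta-a-b)\le b-a$. Since $1+\kappa\le\frac32$, Lemma A.1 gives

$$
\frac{q_u(s)-q_u(s')}{s-s'}\le\frac\kappa2\,(v(s)+v(s')). \tag{4}
$$

From here on we use only (4) and $v\ge0$. Both persist when $p$ and $v$ are convolved with the same smooth probability kernel. We may therefore assume that $p$ and $v$ are smooth, and pass to the uniform limit at the end.

Let $\phi(u)=\langle A,q_u(Y+uA)\rangle$, and work in an eigenbasis of $Y+uA$ with eigenvalues $\mu_i$. The derivative of a smooth matrix function acts by entrywise multiplication with divided differences (Bhatia, 1997, Theorem V.3.3). Hence

$$
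\phi'(u)=-\kappa\sum_iA_{ii}v(\mu_i)+\sum_{i,j}A_{ij}^2\,\frac{q_u(\mu_i)-q_u(\mu_j)}{\mu_i-\mu_j}\le\kappa\sum_i(A^2-A)_{ii}\,v(\mu_i)\le0,
$$

where the quotient is read as a derivative when $\mu_i=\mu_j$. Thus $\langle A,p(Y+uA)\rangle\le\phi(u)\le\phi(0)$. ∎

### A.2 Putting everything together

*Proof of the upper bound in Theorem 4.1.* Optimality of $\theta_t$ gives $\mathrm{Tr}\,\bar P_t\le k$. Thus $\mathrm{Tr}\,Q_t\le k+\kappa(k+K)\le K$. Also $0\preceq Q_t\preceq I$, because $\kappa(1+K/d)\le1$.

Let $\Phi(S)=\min_{\theta\ge0}\{k\theta+\mathrm{Tr}f(S-\theta I)\}$, so that $\Phi(0)=0$. Using $\theta_t$ as a candidate in $\Phi(S_t)$ and applying Lemma 5.1,

$$
\Phi(S_t)-\Phi(S_{t-1})\le\int_0^1x_t^\top p(S_{t-1}-\theta_tI+ux_tx_t^\top)x_t\,du\le x_t^\top Q_tx_t+\kappa(\beta-K/d).
$$

Next, $f(s)\ge\max\{0,s-D\}$, where

$$
D=\int_0^\infty(1-p)=\int_0^1(1-u)g'(u)\,du\le\frac{12}\kappa\log(1+1/\beta).
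$$

Keeping only the top $k$ eigenvalues gives $\Phi(S_T)\ge\sum_{i\le k}\lambda_i(S_T)-kD$. Therefore

$$
\mathbb E\,\mathrm{Reg}\le\frac{24k}\gamma\log(1+1/\beta)+\frac\gamma2(\beta-K/d)T .
$$

We have $1+1/\beta\le(1+M)^2$. The second term vanishes unless $z+z^2<d/K$. In that case $M=z$, and the term is at most $\frac k{2\gamma}\frac z{1+z}\le\frac k{\gamma}\log(1+M)$. ∎

## B Proofs for AO

Until the end of the proof of Lemma 5.3, fix $r\le K$ and $\tau\ge\max\{L,\lambda_{r+1}(S_T)\}$. Let the columns of $V$ be orthonormal top $r$ eigenvectors of $S_T$. Put

$$
\Pi=VV^\top,\quad\Pi^\perp=I-\Pi,\quad z_t=\Pi^\perp\bar y_t,\quad\mathcal E=\sum_t\|\Pi\bar y_t\|^2 .
$$

Let $\eta=1/(L\tau)$ and $F_t=(I+\eta\bar y_t\bar y_t^\top)\cdots(I+\eta\bar y_1\bar y_1^\top)$, with $F_0=I$. Note that $\eta\|\bar y_t\|^2\le1$ and that $F_t^{-1}$ is a contraction. Write $H$ and $B$ for the matrices of current anchors and buffer vectors, and $B_t$ for the buffer at the start of round $t$. All statements refer to the rounds before a possible halt.

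### B.1 The buffer

**Lemma B.1.** *The anchors are orthonormal, and $y_t$ is orthogonal to all anchors created before round $t$. After round $t$,*

$$
BB^\top+\sum_{l\le t}y_ly_l^\top=S_t+HH^\top. \tag{5}
$$

*Moreover, $y_t=c_tx_t+B_t\xi_t$, where $c_t^2+\|\xi_t\|^2=1$ and $\sum_t\|\xi_t\|^2\le r\log n$.*

*Proof.* We show by induction that $b_i$ is orthogonal to $h_1,\dots,h_{i-1}$ and that the probes are orthogonal to all anchors. The $i$-th rotation mixes two vectors orthogonal to $h_1,\dots,h_{i-1}$ and makes $h_i^\top y=0$. So $y_t$ is orthogonal to all anchors, and line 5 preserves this property of the probes. A new anchor is a normalized probe, and line 6 makes the other probes orthogonal to it. This proves the first sentence.

A rotation preserves $b_ib_i^\top+yy^\top$, and a new anchor adds $h_mh_m^\top$ to both sides of (5). This proves (5).

Line 3 multiplies $[B_t,x_t]$ on the right by an orthogonal matrix, whose last column is $(\xi_t,c_t)$. The coefficient $c_t$ is the product over $i$ of the old value of $h_i^\top b_i$ divided by the new one. Each $(h_i^\top b_i)^2$ starts at $1$ and is at most $T+1$ by (5). Hence $\sum_t(1-c_t^2)\le-\sum_t\log c_t^2\le r\log n$. ∎

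Clipping only shortens vectors, and $\Pi^\perp(S_T+I)\Pi^\perp\preceq2\tau I$. So (5) implies

$$
\sum_tz_tz_t^\top\preceq2\tau I,\qquad\|\Pi^\perp B_t\|^2\le2\tau. \tag{6}
$$

### B.2 The probes

The first lemma of this subsection is deterministic.

**Lemma B.2.**

*(a) For every $g$ and $t$, $\|\Pi^\perp(F_tg-g)\|\le L^{-1/2}\|F_tg\|$.*

*(b) If the algorithm does not halt, then $\log\det(V^\top F_T^\top F_TV)\ge\eta\mathcal E/8$.*

*Proof.* (a) Put $u_l=\bar y_l^\top F_{l-1}g$. Step $l$ increases the squared norm by at least $2\eta u_l^2$, so $2\eta\sum_{l\le t}u_l^2\le\|F_tg\|^2$. Also

$$
\Pi^\perp(F_tg-g)=\eta\sum_{l\le t}u_lz_l. \tag{7}
$$

By (6), this vector has squared norm at most $2\tau\eta^2\sum_{l\le t} u_l^2\le\eta\tau\|F_tg\|^2$.

(b) Let $X_t=F_{t-1}V$ and $\Gamma_t=(X_t^\top X_t)^{-1}$, and let $R_t=X_t\Gamma_tX_t^\top$ be the projection onto the range of $X_t$. For $g=Va$, equation (7) gives

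$$
z_t^\top X_ta=\eta\sum_{l<t}(z_t^\top z_l)\,u_l .
$$

The Gram matrix of the $z_t$ has norm at most $2\tau$. By dyadic splitting, its strictly lower triangular part is a sum of $\lceil\log_2T\rceil$ matrices, each made of submatrices on disjoint rows and columns. That part therefore has norm at most $2\tau\lceil\log_2T\rceil\le1/\eta$.

Applying this to each prefix gives $\sum_{l\le t}(z_l^\top X_la)^2\le\sum_{l\le t}u_l^2$. Since $a$ is arbitrary,

$$
D_t:=\sum_{l\le t}X_l^\top(\bar y_l\bar y_l^\top-z_lz_l^\top)X_l\succeq0 .
$$

We also have

$$
X_{t+1}^\top X_{t+1}\succeq X_t^\top X_t+2\eta X_t^\top\bar y_t\bar y_t^\top X_t, \tag{8}
$$

so $\Gamma_t\succeq\Gamma_{t+1}$. Summation by parts yields

$$
\sum_t\big(\|R_t\bar y_t\|^2-\|R_tz_t\|^2\big)=\sum_t\langle\Gamma_t-\Gamma_{t+1},D_t\rangle+\langle\Gamma_{T+1},D_T\rangle\ge0 .
$$

As $\Pi\bar y_t=\bar y_t-z_t$, it follows that $\sum_t\|R_t\Pi\bar y_t\|^2\le4\sum_t\|R_t\bar y_t\|^2$.

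By (a), $\|\Pi^\perp R_t\|^2\le1/L\le\frac12$. The projections $R_t$ and $\Pi$ have equal rank, so all their principal angles are at most $\pi/4$, and $\|R_t\Pi\bar y_t\|^2\ge\frac12\|\Pi\bar y_t\|^2$. Hence $\mathcal E\le8\sum_t\|R_t\bar y_t\|^2$.

Finally, by (8), step $t$ increases $\log\det(X_t^\top X_t)$ by at least $\log(1+2\eta\|R_t\bar y_t\|^2)\ge\eta\|R_t\bar y_t\|^2$. ∎

**Lemma B.3.** *With probability at least $1-1/T$ over the initial probes, the algorithm never halts, its final anchors satisfy $\|\Pi^\perp H\|^2\le4/L$, and $\mathcal E\le208\,rL\tau\log n$.*

*Proof.* Let $t_i$ be the round in which $h_i$ is created, with $t_0=0$. Define

$$
\mathcal N_m=\{g:\ h_i^\top F_{t_i}g=0\text{ for all }i\le m\}.
$$

Later residuals are orthogonal to $h_i$, so $h_i^\top F_t=h_i^\top F_{t_i}$ for $t\ge t_i$. Thus, for $t\ge t_m$, the map $F_t$ sends $\mathcal N_m$ onto $\{h_1,\dots,h_m\}^\perp$.

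*Step 1: the probes remain Gaussian.* At all times $W=F_tG$, where $G$ is the initial matrix after the column operations of line 6. Let $g_{m+1}$ be the first column of $G$ while there are $m$ anchors. The vectors $g_1,\dots,g_m$ determine the first $m$ anchors and their creation times. They also determine the products $F_t^{(m)}$ that would arise if no further anchor were created, and $F_t=F_t^{(m)}$ up to and including round $t_{m+1}$.

We claim that, given $g_1,\dots,g_m$, the columns of $G$ after the $m$-th anchor are independent standard Gaussians on $\mathcal N_m$. This is clear for $m=0$. Assume it for $m$, condition also on $g_{m+1}$, and let $G'$ consist of the other columns. Their law is unchanged.

Suppose that $h_{m+1}$ is created, and let $u$ be the projection of $F_{t_{m+1}}^\top h_{m+1}$ onto $\mathcal N_m$. It is nonzero because $u^\top g_{m+1}>0$. The matrix $O$ is a function of $u^\top G'$, so it is independent of $G''=(I-uu^\top/\|u\|^2)G'$. Since $u^\top G'O=0$, we have $G'O=G''O$. By rotation invariance, the columns of this matrix are independent standard Gaussians on $\mathcal N_m\cap u^\perp=\mathcal N_{m+1}$. This proves the claim.

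*Step 2: the good event.* A standard normal variable has modulus below $n^{-2}$ with probability at most $n^{-2}$. Apply this to the component of $g_{m+1}$ along a top right singular vector of $F_t^{(m)}|_{\mathcal N_m}$, and apply Markov's inequality to $\|g_{m+1}\|^2$. Outside an event of probability $(r+1)(T+2)n^{-2}\le1/T$, we get

$$
\|g_{m+1}\|\le n\sqrt d,\qquad\big\|F_t^{(m)}|_{\mathcal N_m}\big\|\le n^2\,\|F_t^{(m)}g_{m+1}\|
$$

for every $m\le r$ that is reached and every $t_m\le t\le T$. Assume this from now on. If round $t$ ends with $m\le r$ anchors, the test in line 6 has failed, so

$$
\|F_t|_{\mathcal N_m}\|\le n^6. \tag{9}
$$

This also holds at $t=0$.

*Step 3: alignment.* The vector $F_{t_i}g_i$ is parallel to $h_i$, so later steps leave it fixed. Hence $H=F_tZ$, where $Z$ has columns $g_i/\|F_{t_i}g_i\|$. These have norm at most $\sqrt d/n^3$, so $\|Z\|\le n^{-2}$. Since $1/\gamma\le d$, we have $L\le n^4$. Lemma B.2(a) now gives

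$$
\|\Pi^\perp H\|\le n^{-2}+L^{-1/2}\le2L^{-1/2}<1 .
$$

Thus $\Pi H$ is injective. There cannot be $r+1$ anchors, and the algorithm does not halt.

*Step 4: volume growth.* Let $m$ be the final number of anchors. Choose unit vectors $e_i\in\mathcal N_{i-1}$ orthogonal to $\mathcal N_i$. Decompose the domain as $(e_1,\dots,e_m;\mathcal N_m)$ and the range as $(h_1,\dots,h_m;\{h_i\}^\perp)$. Then

$$
F_T=\begin{pmatrix}F_{11}&0\\F_{21}&F_{22}\end{pmatrix}=\begin{pmatrix}I&0\\F_{21}F_{11}^{-1}&F_{22}\end{pmatrix}\begin{pmatrix}F_{11}&0\\0&I\end{pmatrix},
$$

with $F_{11}$ lower triangular. By (9), $\|F_{22}\|\le n^6$. Round $t_i-1$ ended with fewer than $i$ anchors, so (9) also bounds the diagonal of $F_{11}$:

$$
|h_i^\top F_Te_i|\le\|F_{t_i}e_i\|\le2\|F_{t_i-1}e_i\|\le2n^6 .
$$

The matrices $F_{11}^{-1}$ and $-F_{22}^{-1}F_{21}F_{11}^{-1}$ are blocks of the contraction $F_T^{-1}$. So the first factor above has norm at most $3n^6$, and all singular values of the second are at least one. The second factor therefore expands $r$-dimensional volumes by at most $|\det F_{11}|\le(2n^6)^r$. It follows that

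$$
\det(V^\top F_T^\top F_TV)\le(6n^{12})^{2r}\le n^{26r}.
$$

Lemma B.2(b) gives the bound on $\mathcal E$. ∎

### B.3 The Oja frame

We use the following result. Its operator-norm case is the limit of the Schatten-norm cases.

**Theorem B.4** (Sutter, Berta & Tomamichel, 2017). *Let $A_1,\dots,A_T$ be Hermitian, and let $\omega$ have density $\frac\pi2(1+\cosh\pi\omega)^{-1}$. Then*

$$
\log\Big\|\exp\sum_tA_t\Big\|\le\mathbb E\log\big\|e^{(1+\mathrm i\omega)A_T}\cdots e^{(1+\mathrm i\omega)A_1}\big\| .
$$

**Lemma B.5.** *Fix real vectors $y_t$ with $\|y_t\|\le L$ and a projection $R$ of rank $j$. Draw $(U_1,\omega)$ by Restart$(j)$, and set $U_{t+1}=\exp(\nu(1+\mathrm i\omega)y_ty_t^\top)U_t$ with $\nu>0$. Then*

$$
\mathbb E\sum_t\mathrm{dist}(y_t,\mathrm{span}\,U_t)^2\le\sum_t\|(I-R)y_t\|^2+2\nu L^2\sum_t\|Ry_t\|^2+\frac{j\log(ed)}{2\nu}.
$$

*Proof.* The case $j=0$ is trivial. Let $E$ be the product of all the steps. The $j$-th exterior power of $e^{\zeta A}$ is $e^{\zeta A^{[j]}}$, where the additive compound $A^{[j]}$ is Hermitian, is linear in $A$, and has top eigenvalue $\sum_{i\le j}\lambda_i(A)$. Theorem B.4 applied to these compounds shows that the singular values of $E$ satisfy

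$$
\mathbb E\sum_{i\le j}\log\sigma_i(E)\ge\nu\sum_t\|Ry_t\|^2 .
$$

Let $X$ hold the top $j$ right singular vectors of $E$. Then

$$
\det(U_1^*E^*EU_1)\ge|\det X^*U_1|^2\prod_{i\le j}\sigma_i(E)^2 .
$$

Given $\omega$, the factor $|\det X^*U_1|^2$ is a product of Gamma variables of shapes $1,\dots,j$, each with expected logarithm at least $-1$. Hadamard's and Jensen's inequalities give $\mathbb E\log\det U_1^*U_1\le j\log d$. So $\log\det U_t^*U_t$ increases, in expectation and in total, by at least $2\nu\sum_t\|Ry_t\|^2-j\log(ed)$.

Let $\hat y_t$ be the projection of $y_t$ onto $\mathrm{span}\,U_t$. For $y_t\ne0$, the increase in step $t$ is

$$
\log\Big(1+(e^{2\nu\|y_t\|^2}-1)\frac{\|\hat y_t\|^2}{\|y_t\|^2}\Big)\le2\nu e^{2\nu L^2}\|\hat y_t\|^2 .
$$

Hence $\mathbb E\sum_t\|\hat y_t\|^2\ge(1-2\nu L^2)\sum_t\|Ry_t\|^2-j\log(ed)/(2\nu)$, which is the claim. ∎

### B.4 Putting everything together

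*Proof of Lemma 5.3.* Call the rounds between consecutive restarts a *phase*. A phase that starts with $m_0$ anchors has $r-m_0$ columns in $U$ and at most $m_0+s-1$ buffer vectors. Taking the real part of a projection preserves its trace and its quadratic form on real vectors. Thus $P_t\in\mathcal P_{r+s-1}$. There are at most $r/s+1\le5/\gamma$ phases.

The loss $\ell_t=\|x_t\|^2-x_t^\top P_tx_t\in[0,1]$ is the squared distance from $x_t$ to the span in line 2. By Lemma B.1, the squared distance from $y_t$ to that span is $c_t^2\ell_t$. Therefore

$$
\ell_t\le\mathrm{dist}(\bar y_t,\mathrm{span}\,U_t)^2+\|\xi_t\|^2+\mathbf 1[\|y_t\|>L]. \tag{10}
$$

Failure of the event in Lemma B.3 contributes at most $1$ to the expected loss. Condition on initial probes for which the event holds. The residuals and the phases are then fixed, since they do not depend on $U$ or $\omega$.

*Clipped rounds.* By (6), $\|z_t\|^2\le\|\Pi^\perp y_t\|^2\le2+4\tau\|\xi_t\|^2$. A clipped round thus has $L^2-2\le\|\Pi\bar y_t\|^2+4\tau\|\xi_t\|^2$. The number of such rounds is at most

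$$
\frac{\mathcal E+4\tau r\log n}{L^2-2}\le\frac{424\,r\tau\log n}L .
$$

*The comparator in a phase.* Let $H_0$ hold the first $m_0$ anchors, and let $R$ project onto $\mathrm{range}(V)\cap\mathrm{range}(H_0)^\perp$. The squared singular values of $\Pi H_0$ are at least $1-4/L\ge\frac12$. So $R$ has rank $r-m_0$, and $\Pi-R$ projects onto the range of $\Pi H_0$.

During the phase $H_0^\top\bar y_t=0$, that is, $H_0^\top\Pi\bar y_t=-H_0^\top z_t$. With $H$ the final anchor matrix,

$$
\|(I-R)\bar y_t\|^2=\|z_t\|^2+\|(\Pi-R)\bar y_t\|^2\le\|z_t\|^2+2\|H^\top z_t\|^2 .
$$

Summing over all rounds, (5), (6) and Lemma B.3 give

$$
\sum_t\|z_t\|^2\le\sum_{i>r}\lambda_i(S_T)+r,\qquad2\sum_t\|H^\top z_t\|^2\le4\tau\|\Pi^\perp H\|_F^2\le\frac{16r\tau}L .
$$

*The total.* Apply Lemma B.5 in each phase with $\nu=L^{-4}$. Since $R\preceq\Pi$, its middle terms sum to at most $2\mathcal E/L^2\le416\,r\tau\log n/L$. By (10),

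$$
\mathbb E\sum_t\ell_t\le\sum_{i>r}\lambda_i(S_T)+\frac{856\,r\tau\log n}L+\Big(\frac{5rL^4\log n}{2\gamma}+r\log n+r+1\Big).
$$

With $L=10^4\log n/\gamma$, the second term is at most $\gamma K\tau/8$, and the bracket is at most $KL^5$. Subtracting from $\mathrm{Tr}\,S_T$ proves the lemma. ∎

*Proof of Lemma 5.2.* Let $\mathbb E_t$ denote the average over experts with the weights of round $t$. For the gain $a=x_t^\top P_t^\tau x_t\in[0,1]$, the Cauchy–Schwarz inequality and $(P_t^\tau)^2\preceq P_t^\tau$ give

$$
\mathrm{Var}_t(a)\le x_t^\top\,\mathbb E_t(P^\tau_t-\bar P_t)^2\,x_t\le x_t^\top(\bar P_t-\bar P_t^2)x_t .
$$

Since $e^y\le1+y+y^2$ for $y\le1$,

$$
\log\mathbb E_te^{\kappa a}\le\kappa\,\mathbb E_ta+\kappa^2\,\mathrm{Var}_t(a)\le\kappa\,x_t^\top Q_tx_t .
$$

The left sides telescope to $\log\big(\frac1N\sum_\tau\exp(\kappa\sum_tx_t^\top P_t^\tau x_t)\big)$. Keeping one term of the sum finishes the proof. ∎

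*Proof of Theorem 4.2.* We have $k\le r_1<r_2\le K$ and $\mathrm{Tr}\,P_t^\tau\le k'+s-1\le k+\gamma K/2$. Hence $\mathrm{Tr}\,Q_t\le(1+\kappa)(k+\gamma K/2)\le K$. Also $0\preceq Q_t\preceq I$, so $Q_t\in\mathcal P_K$.

Put $\lambda=\lambda_{r_2}(S_T)\le T$, and let $\tau$ be the smallest guess with $\tau\ge\lambda$. Then $\tau\le L+2\lambda$, and Lemma 5.3 applies to both ranks. Averaging the two bounds,

$$
\mathbb E\sum_tx_t^\top P^\tau_tx_t\ge\sum_{i\le k}\lambda_i(S_T)+\frac{\gamma K}4\lambda-\frac{\gamma K}8(L+2\lambda)-KL^5 .
$$

The terms in $\lambda$ cancel. Lemma 5.2, with $N=\lceil\log_2T\rceil+1$, gives

$$
\mathbb E\,\mathrm{Reg}\le KL^5+KL+\frac{2\log N}\gamma\le2KL^5 .
$$

The costs were established in Section 6. ∎

The upper bound in Corollary 4.3 follows because $\hat P_t$ is independent of $x_t$ and $\mathbb E\sum_{i\le k}\lambda_i(S_T)\ge T\langle P^*,C\rangle$.

## C Lower bounds

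Let $R^*$ be the minimax expected regret. To bound it from below, it suffices to give a random sequence of length at most $T$, padded with zeros.

### C.1 Learning a direction

Split $kN$ coordinates into $k$ blocks of size $N=\lfloor d/k\rfloor$, and draw $\theta$ uniformly from $[-1,1]^{kN}$. To generate a sample, choose a block uniformly, fill it with independent signs of means $\theta_j$, and divide by $\sqrt N$. Let $C_\theta$ be the second moment. Let $P_\theta$ project onto the span of the $k$ blocks $\theta^1,\dots,\theta^k$ of $\theta$.

**Lemma C.1.** *Every projection $\hat P$ of rank at most $K$ computed from $t$ samples satisfies*
$$\mathbb E\langle P_\theta-\hat P,C_\theta\rangle\ge\frac{2k}{3(t+2k)}-\frac{2K}d .$$

*Proof.* We have $kN\,C_\theta=\sum_b\theta^b(\theta^b)^\top+\mathrm{diag}(1-\theta_j^2)$, so $kN\langle P_\theta,C_\theta\rangle\ge\|\theta\|^2$.

The coordinates of $\theta$ are independent under the posterior. The posterior mean of $C_\theta$ is therefore $C_{\bar\theta}$, where $\bar\theta$ is the posterior mean of $\theta$. Also $kN\langle\hat P,C_{\bar\theta}\rangle\le\|\bar\theta\|^2+K$.

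The quantity $\mathbb E(\theta_j^2-\bar\theta_j^2)$ is the expected posterior variance. After $l$ observations of the coordinate, the Beta posterior gives the value $\frac2{3(l+2)}$. Here $\mathbb El=t/k$. Jensen's inequality and $kN\ge d/2$ finish the proof. ∎

This proves the lower bound in Corollary 4.3.

### C.2 Breaking ties

**Lemma C.2.** *Let $J,a\ge1$ be integers and $N=k2^J$. If $N\le d$ and $JNa\le T$, then $R^*\ge J(k\sqrt a/3-\gamma Ka)$.*

*Proof.* Use $J$ stages of $Na$ rounds. In every round, draw one of $N$ coordinate vectors uniformly. Any learner has expected gain at most $KJa$.

Split the coordinates into $k$ groups of size $2^J$, and hold a knockout tournament in each. A match at level $j$ goes to the coordinate drawn more often in stage $j$, with ties broken at random. The comparator is the span of the $k$ champions.

Given the first $j$ stages, a champion is uniform among the survivors of its group. Its expected count in stage $j$ is therefore $a+\frac12\mathbb E|X|$, where $X$ is the difference between the counts of two fixed coordinates in one stage. The variable $X$ is a sum of independent symmetric $\{0,\pm1\}$ variables, with $\mathbb EX^2=2a$ and $\mathbb EX^4\le2a+12a^2\le14a^2$. By Hölder's inequality,

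$$
\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\tfrac23\sqrt a .
$$

The comparator thus gains at least $kJ(a+\sqrt a/3)$ in expectation. ∎

### C.3 Putting everything together

*Proof of the lower bound in Theorem 4.1.* On $k$ uniformly random coordinate vectors, the comparator gains $k$ and the learner gains at most $kK/d$ in expectation. So $R^*\ge k/2$.

Summing Lemma C.1 over $0\le t<\lfloor kM\rfloor\le T$ gives

$$
R^*\ge\tfrac23k\log\tfrac{1+M}2-2k\ge\tfrac23k\log(1+M)-3k .
$$

Adding six times the first bound yields $7R^*\ge\frac23k\log(1+M)$. This settles the case $\gamma>1/12$.

Now let $\gamma\le1/12$, so that $K\le2k$. For $a\le(12\gamma)^{-2}$, Lemma C.2 gives $R^*\ge Jk\sqrt a/6$.

If $M\ge2$, take $J=\lfloor\log_2M\rfloor$ and $a=\lfloor(12\gamma)^{-2}\rfloor$. Then $N\le kM\le d$ and $JNa\le kM^2a\le T$. The resulting bound is $\Omega(\frac k\gamma\log(1+M))$.

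If $M<2$, then $M=\gamma\sqrt{T/k}$, and it suffices to show $R^*=\Omega(\sqrt{kT})$. For $T<576k$ this follows from $R^*\ge k/2$. Otherwise take $J=1$ and $a=\lfloor T/(576k)\rfloor$, which is at most $(12\gamma)^{-2}$ because $M<2$. ∎
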